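# Sharp sampling thresholds for partially observed Ornstein-Uhlenbeck processes with fractional noise

Claude

*Autonomous unpublished manuscript*

**Abstract**: Let $X$ be an Ornstein-Uhlenbeck process driven by an unobserved fractional Ornstein-Uhlenbeck process, with unknown rates $0<\theta<\rho$, unit noise coefficient and known Hurst index $H\in(0,1)\setminus\{1/2\}$. We determine how rarely $X$ may be sampled. Given $n$ observations with step $\Delta_n$, where $n\Delta_n\to\infty$, a consistent estimator of $(\theta,\rho)$ exists if and only if $\Delta_n=o(n^{1/(8-4H)})$. More generally, take a cascade of $p$ such equations with distinct rates, observed through its output and the first $p-h-1$ antiderivatives of that output, so that $h\ge1$ state coordinates are hidden. The threshold is then $n^{1/(8h-4H)}$, whatever $p$ is. For large steps $\Delta$, the minimax error on compact parameter sets has order $\min(1,\Delta^{4h-2H}/\sqrt n)$. Adaptive observation times with gaps at least $\Delta$ cannot improve this order. For diverging steps below the threshold, we find the exact local minimax bound and attain it. We also give a series test for deterministic times with diverging gaps, and show that not knowing $H$ moves the threshold for uniform consistency only when $h=1$, and only by a logarithmic factor.

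## 1 Introduction

### 1.1 Context and background

El Onsy, Es-Sebaiy and Viens [EEV] studied drift estimation for the system
$$dX_t=-\theta X_t\,dt+dV_t,\qquad dV_t=-\rho V_t\,dt+dB^H_t,\qquad X_0=V_0=0, \tag{1}$$
where $B^H$ is a fractional Brownian motion (fBm) with $H>1/2$, $\theta\ne\rho$, and $V$ is hidden. The Brownian version is due to Bercu, Proïa and Savy [BPS].

A theme of [EEV] is that the admissible time step depends strongly on what is recorded. If both $X$ and $\Sigma_t=\int_0^tX_s\,ds$ are sampled, their consistency theorem lets $\Delta_n$ grow like $n^a$ for any $a<1/H$. If only $X$ is sampled, they reconstruct $\Sigma$ by a Riemann sum and require $n^{1+a}\Delta_n^{H+1}\to0$ for some $a>0$. We ask how much of this difference is unavoidable.

Later work has given other sufficient conditions. Es-Sebaiy and Viens [EV] treated (1) at a fixed step. Kalemkerian and León [KL] studied the stationary $p$-fold iterate of the fractional Ornstein-Uhlenbeck process. Kalemkerian [K] proved consistency of a discretized Whittle estimator for that iterate, with steps $n^{-a}$ and $a$ in a subinterval of $(3/4,1)$. Tsai [T] proved identifiability from discrete samples for a class of fractional continuous-time ARMA models with $H\neq 1/2$. These results do not say how fast the step may grow when only $X$ is seen.

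Loss of information under diverging steps was studied for compound Poisson processes by Duval and Hoffmann [DH] and Duval [D], and our question is in their spirit. Chong and Mies [CM] give general conditions for local asymptotic normality of scalar stationary Gaussian arrays. They assume polynomial rates of convergence, which excludes the threshold and its immediate neighborhood. We know of no earlier lower bound for (1) under diverging steps.

The exponent in our answer is easier to understand in a larger model. Fix $p\ge2$ and set
$$X^{(0)}=B^H,\qquad dX^{(j)}_t=-\theta_jX^{(j)}_t\,dt+dX^{(j-1)}_t,\quad X_0^{(j)}=0,\qquad 1\le j\le p. \tag{2}$$
The output $X=X^{(p)}$ is unchanged by a permutation of the rates. We therefore order them, and we assume that they are distinct:
$$\vartheta=(\theta_1,\dots,\theta_p)\in\Theta:=\{0<\theta_1<\dots<\theta_p\}.$$
The state of the system consists of $Y^{p-1}=X$ and its antiderivatives $Y^j_t=\int_0^tY^{j+1}_s\,ds$, $0\le j\le p-2$. We hide $h$ coordinates, $1\le h\le p-1$, and sample
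$$\xi_t=(Y^h_t,\dots,Y^{p-1}_t)^\top .$$
Observing $X$ alone corresponds to $h=p-1$. For (1) this means $p=2$ and $h=1$.

### 1.2 Summary of results and heuristics

Unless stated otherwise, $H\in(0,1)\setminus\{1/2\}$ is known.

- Section 2 and the Appendix contain the background material, including an expansion of the covariance at large lags.

- Section 3 locates the threshold.

  - For large $\Delta$, any $n$ observations spaced at least $\Delta$ apart leave a worst-case error of order at least $\min(1,\Delta^{4h-2H}/\sqrt n)$. This holds even if each time is chosen from the earlier data (Theorem 7). On compact parameter sets, equidistant sampling attains this order (Theorem 9).
  - When $n\Delta_n\to\infty$, consistent estimation is possible exactly when
  $$\Delta_n=o\big(n^{1/(8h-4H)}\big)$$
  (Theorem 10). For (1) with $H>1/2$, the critical exponent lies between $1/6$ and $1/4$. Thus polynomially growing steps are allowed, but no estimator based on $X$ alone covers the range that [EEV] obtains from $(X,\Sigma)$.
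  - The exponent has a simple explanation. Sparse observations are nearly independent, and their marginal law supplies only $p-h$ functions of $\vartheta$. The other $h$ must come from the serial correlations. These have an expansion in $\Delta^{2H-2h-2},\Delta^{2H-2h-4},\dots$, and each of the first $h$ terms supplies one new function. The $h$-th term has size $\Delta^{2H-4h}$, which must exceed the sampling error $n^{-1/2}$. For $H=1/2$ all these terms vanish, and steps with $\Delta_n/\log n\to\infty$ are already too large.

- Section 4 treats three finer questions.

  - For diverging equidistant steps below the threshold, we compute the local asymptotic minimax bound and attain it (Theorem 11). The optimal limit law is a Gaussian supported on a line. For (1), its variance involves $\zeta(8-4H)$.
  - For deterministic times whose gaps $g_k$ tend to infinity, consistent estimation is possible if and only if $\sum_kg_k^{4H-8h}=\infty$ (Theorem 12).
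  - Suppose the step diverges and $H$ is unknown in a compact interval avoiding $1/2$. For $h\ge2$, the threshold for uniform consistency is that of the least favorable known $H$. For $h=1$ there is a logarithmic loss, which we determine exactly (Theorem 13).

We do not treat repeated rates, an unknown noise coefficient, or optimal constants for bounded steps.

## 2 Preliminaries

Write
$$\mathsf a(z)=\prod_{j=1}^p(z+\theta_j)=z^p+\sum_{j<p}a_jz^j,\qquad P(x)=\prod_{j=1}^p(x+\theta_j^2).$$
If $\mathcal I$ denotes integration from $0$, then (2) reads $\prod_j(1+\theta_j\mathcal I)X=B^H$. Hence $dY^{p-1}=-\sum_ja_jY^j\,dt+dB^H$. The vector $Y=(Y^0,\dots,Y^{p-1})^\top$ thus solves a linear equation whose drift matrix $A$ has the simple eigenvalues $-\theta_j$.

Take $B^H$ two-sided and let $Z$ be the stationary solution of that equation. Then
$$Y_t=Z_t-e^{At}Z_0. \tag{3}$$
Put $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$. The spectral representation of fBm (see [PT]) gives
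$$E[Z^i_tZ^j_0]=(-1)^jr^{(i+j)}(t),\qquad r(t)=c_H\int_{\mathbb R}e^{\mathrm i\lambda t}\frac{|\lambda|^{1-2H}}{P(\lambda^2)}\,d\lambda. \tag{4}$$

Let $\bar\xi=(Z^h,\dots,Z^{p-1})^\top$ and $R_\vartheta(t)=E[\bar\xi_t\bar\xi_0^\top]$. Let $\mathbf e$ be the first basis vector of $\mathbb R^{p-h}$. Define $b_l$ and $m=(m_h,\dots,m_{p-1})$ by
$$\frac1{P(x)}=\sum_{l\ge0}b_lx^l\quad\text{near }0,\qquad m_j=E(Z^j_0)^2=c_H\int_{\mathbb R}\frac{|\lambda|^{2j+1-2H}}{P(\lambda^2)}\,d\lambda .$$
By (4), $R_\vartheta(0)$ is positive definite, its diagonal is $m$, and each of its entries is $0$ or $\pm m_j$ for some $h\le j<p$. Finally, set
$$\alpha_l=2h+2l+2-2H,\qquad \kappa_l=\frac{(-1)^{h+l}}2\prod_{i=0}^{2h+2l+1}(2H-i),$$
$$\alpha=\alpha_{h-1}=4h-2H,\qquad\kappa=\kappa_{h-1}.$$
Note that $\alpha_l>2$, and that $\kappa_l\ne0$ because $H\ne1/2$. Primes on $b_l$ and $m$ refer to a second parameter $\vartheta'$. Unmarked matrix norms are operator norms, and $G$ is a standard normal variable.

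We use two elementary facts about Gaussian quadratic forms. First, the $L^s$ norms, $2\le s<\infty$, are equivalent on polynomials of degree two in Gaussian variables. Second, if $\mathbf g$ is a standard Gaussian vector and $\mathbf E$ is symmetric, then $\mathbf g^\top\mathbf E\mathbf g-\operatorname{tr}\mathbf E$ has variance $2\operatorname{tr}\mathbf E^2$. It is asymptotically normal when this variance converges and $\|\mathbf E\|\to0$.

We also use two classical theorems. A *loss* is a bounded, continuous, nondecreasing function $\ell:[0,\infty)\to[0,\infty)$.

**Theorem 1** (Hájek-Le Cam; [VW, Theorem 3.11.5]). *Suppose that under $P_{n,0}$, for every $s\in\mathbb R$,*
$$\log\frac{dP_{n,s}}{dP_{n,0}}=sS_n-\frac{s^2}{2\sigma^2}+o_P(1),\qquad S_n\xrightarrow{law}\mathcal N(0,\sigma^{-2}).$$
*Then for all real statistics $T_n$ and every loss $\ell$,*
$$\sup_{F\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{s\in F}E_{n,s}\,\ell(|T_n-s|)\ge E\,\ell(\sigma|G|).$$

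**Theorem 2** (Feldman-Hájek; see [B]). *Consider two centered Gaussian sequences whose covariance matrices are bounded and boundedly invertible on $\ell^2$. Their laws are equivalent if the difference of these matrices is Hilbert-Schmidt, and mutually singular otherwise.*

## 3 Asymptotic behavior of the minimax error

Fix a compact set $K\subset\Theta$ with nonempty interior, and put $\theta_*=\min_K\theta_1$. The constants $c,C>0$ and $\Delta_0\ge1$ depend on $K,p,h,H$. They can be chosen uniformly for $H$ in compact subsets of $(0,1)\setminus\{1/2\}$. We enlarge $\Delta_0$ finitely many times.

We first check that the variances and the first $h$ coefficients $b_l$ form a coordinate system. The convexity argument is familiar from moment problems for rational spectra; compare [BGL].

**Lemma 3.** *The map $\Psi=(b_0,\dots,b_{h-1},m)$ is a diffeomorphism of $\Theta$ onto an open subset of $\mathbb R^p$. In particular, it is bi-Lipschitz on $K$.*

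**Proof.** Write $P(x)=x^p+\sum_{j<p}c_jx^j$. Since the roots are simple and ordered, $\vartheta\mapsto(c_j)$ is a diffeomorphism onto an open subset of $(0,\infty)^p$. The formulas defining $\Psi$ make sense on this whole orthant. By inversion of power series, $(b_0,\dots,b_{h-1})$ and $(c_0,\dots,c_{h-1})$ are smooth functions of each other.

With these coordinates fixed, we have for $h\le j,k<p$
$$\frac{\partial m_j}{\partial c_k}=-c_H\int_{\mathbb R}\frac{\lambda^{2j}\lambda^{2k}|\lambda|^{1-2H}}{P(\lambda^2)^2}\,d\lambda .$$
This matrix is negative definite, so the Jacobian of $\Psi$ is invertible. Integrating it along a segment gives $\sum_{j\ge h}(c_j-c_j')(m_j-m_j')<0$ for distinct points with the same $c_0,\dots,c_{h-1}$. Hence $\Psi$ is injective. ∎

The distance relevant at step $\Delta\ge1$ is
$$\delta_\Delta=\delta_\Delta(\vartheta,\vartheta'):=|m-m'|+\sum_{l<h}\Delta^{-\alpha_l}|b_l-b_l'|.$$
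By Lemma 3,
$$|\vartheta-\vartheta'|\le C\Delta^\alpha\delta_\Delta(\vartheta,\vartheta')\qquad\text{on }K. \tag{5}$$

**Lemma 4.** *Let $\vartheta,\vartheta'\in K$.*

1) *For $t\ge1$,*
$$R_\vartheta(t)=\kappa_0b_0t^{-\alpha_0}\mathbf{ee}^\top+O(t^{-\alpha_0-1}),\qquad \mathbf e^\top R_\vartheta(t)\mathbf e=\sum_{l<h}\kappa_lb_lt^{-\alpha_l}+O(t^{-\alpha-2}).$$

2) *For $t\ge1$,*
$$R_\vartheta(t)-R_{\vartheta'}(t)=\sum_{l<h}\kappa_l(b_l-b_l')t^{-\alpha_l}\,\mathbf{ee}^\top+\mathcal E(t),$$
$$\|\mathcal E(t)\|\le C\sum_{l<h}|b_l-b_l'|t^{-\alpha_l-1}+C|\vartheta-\vartheta'|t^{-\alpha-2}.$$

3) *For $t\ge\Delta\ge1$,*
$$\|\mathcal E(t)\|\le C\delta_\Delta\Delta^{-1}(\Delta/t)^2,\qquad\|R_\vartheta(t)-R_{\vartheta'}(t)\|\le C\delta_\Delta(\Delta/t)^2.$$

4) *For $\Delta\ge\Delta_0$, $\ \delta_\Delta\le C\sum_{k=0}^h\|R_\vartheta(k\Delta)-R_{\vartheta'}(k\Delta)\|$.*

5) *For $s,t\ge0$,*
$$\|E[\xi_t\xi_s^\top]-R_\vartheta(t-s)\|\le Ce^{-\theta_*t}(1+s)^{2H-3}+Ce^{-\theta_*s}(1+t)^{2H-3}.$$

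**Proof.** By (4), the first diagonal entry of $R_\vartheta$ is $(-1)^hr^{(2h)}$, and every other entry is, up to sign, a higher derivative of $r$. Points 1) and 2) therefore follow from Lemma 14 of the Appendix with $L=h$. Point 3) follows from 2), (5), the bound $|b_l-b_l'|\le\Delta^{\alpha_l}\delta_\Delta$, and $\alpha_l>2$.

For 4), the term $k=0$ controls $|m-m'|$. The matrix $(\kappa_lk^{-\alpha_l})_{1\le k\le h,\,0\le l<h}$ is invertible: up to nonzero row and column factors, it is the Vandermonde matrix with nodes $k^{-2}$. Hence 2) and 3) give
$$\delta_\Delta\le C\sum_{k=0}^h\|R_\vartheta(k\Delta)-R_{\vartheta'}(k\Delta)\|+C\delta_\Delta/\Delta .$$
The last term is absorbed for large $\Delta$.

For 5), expand the covariance using (3). We have $\|e^{At}\|\le Ce^{-\theta_*t}$. Since $h\ge1$, Lemma 14 with $L=0$ gives $\|E[\bar\xi_tZ_0^\top]\|\le C(1+t)^{2H-3}$. These two bounds prove the claim. ∎

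A *$\Delta$-separated rule* chooses times $\tau_1,\dots,\tau_n$ with $\tau_k-\tau_{k-1}\ge\Delta$, where $\tau_0=0$. Each $\tau_k$ is a measurable function of the earlier observations and of an independent random seed. The rule does not depend on $\vartheta$. The data consist of the seed and the $n$ observed values.

Such data need not be Gaussian. The next lemma handles them through deterministic entrywise bounds on the covariance matrices.

**Lemma 5.** *Consider two continuous centered Gaussian processes in $\mathbb R^q$. For deterministic $\Delta$-separated times $t_1,\dots,t_n$, let $\mathbf R,\mathbf R'$ be their covariance matrices, divided into $q\times q$ blocks. Assume there are $\gamma\ge1$ and symmetric $n\times n$ matrices $N,D$ with nonnegative entries such that, for every choice of these times:*

- *the diagonal blocks of $\mathbf R$ and $\mathbf R'$ have spectrum in $[1/\gamma,\gamma]$;*
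- *$\|\mathbf R_{kl}\|,\|\mathbf R'_{kl}\|\le N_{kl}$ for $k\ne l$, and the row sums of $N$ are at most $1/(8\gamma^3)$;*
- *$\|\mathbf R_{kl}-\mathbf R'_{kl}\|\le D_{kl}$ for all $k,l$.*

*Then, for every $\Delta$-separated rule, the laws $Q,Q'$ of the data satisfy*
$$d_{TV}(Q,Q')^2\le C(\gamma,q)\sum_k\Big(\sum_lD_{kl}\Big)^2.$$

**Proof.** Put $M=\gamma\sum_{j\ge0}(\gamma N)^j$. The row sums of $M-\gamma I$ are at most $1/(4\gamma)$. Thus the row sums and the operator norm of the symmetric matrix $M$ are at most $2\gamma$.

Let $\mathbf R_{[k]}$ be the covariance matrix of the first $k$ observations. A Neumann expansion about its block diagonal shows that the $(i,j)$ block of $\mathbf R_{[k]}^{-1}$ has norm at most $M_{ij}$. The same holds for $\mathbf R'$. Write $(\Lambda_{kl})_{l\le k}$ for the last block row of $\mathbf R_{[k]}^{-1}$, and define $\Lambda'_{kl}$ likewise. The resolvent identity gives
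$$\|\Lambda_{kl}-\Lambda'_{kl}\|\le(MDM)_{kl}. \tag{6}$$

Let $x_1,\dots,x_n$ be the observed values, and let $\mathcal F_k$ be generated by the seed and $x_1,\dots,x_k$. Given $\mathcal F_{k-1}$, the time $\tau_k$ is fixed. By induction on $k$, the conditional law of the process given $\mathcal F_k$ is therefore obtained by ordinary Gaussian conditioning at the realized times. In particular, under $Q$ the law of $x_k$ given $\mathcal F_{k-1}$ is $\mathcal N(\mu_k,V_k)$, where
$$V_k=\Lambda_{kk}^{-1},\qquad\mu_k=-V_k\sum_{l<k}\Lambda_{kl}x_l,$$
and $\Lambda$ is evaluated at $\tau_1,\dots,\tau_k$. Define $\mu_k',V_k'$ from the same data using $\Lambda'$. Conditioning reduces covariance, and $M_{kk}\le2\gamma$, so $V_k$ and $V_k'$ have spectrum in $[1/(2\gamma),\gamma]$.

All expectations below are under $Q$. Since $|\mu_k|\le\gamma\sum_{l<k}M_{kl}|x_l|$,
$$\|x_k\|_{L^2}\le\tfrac14\max_{l<k}\|x_l\|_{L^2}+\sqrt{q\gamma}.$$
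Hence $\|x_k\|_{L^2}\le2\sqrt{q\gamma}$ for all $k$. The definitions also give
$$\mu_k-\mu_k'=V_k'\,E\Big[\sum_{l\le k}(\Lambda'_{kl}-\Lambda_{kl})x_l\,\Big|\,\mathcal F_{k-1}\Big].$$
By (6) and Minkowski's inequality, $\|\mu_k-\mu_k'\|_{L^2}\le C(MDM\mathbf 1)_k$, where $\mathbf 1=(1,\dots,1)^\top$.

On the above spectral range, the Kullback-Leibler divergence between the two conditional laws is at most $C|\mu_k-\mu_k'|^2+C\|\Lambda_{kk}-\Lambda_{kk}'\|^2$. The chain rule yields
$$KL(Q\,\|\,Q')\le C|MDM\mathbf 1|^2\le C|D\mathbf 1|^2 .$$
Pinsker's inequality completes the proof. ∎

For a given rule, let $P_\vartheta$ and $\bar P_\vartheta$ be the laws of the data when the rule is applied to $\xi$ and to $\bar\xi$ respectively.

**Lemma 6.** *For $\Delta\ge\Delta_0$, $n\ge1$, $\vartheta,\vartheta'\in K$ and every $\Delta$-separated rule,*
$$d_{TV}(\bar P_\vartheta,\bar P_{\vartheta'})\le C\sqrt n\,\delta_\Delta(\vartheta,\vartheta'),\qquad d_{TV}(P_\vartheta,\bar P_\vartheta)\le Ce^{-\theta_*\Delta}.$$

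**Proof.** We have $|t_k-t_l|\ge|k-l|\Delta$ and $t_k\ge k\Delta$. For the first bound, points 1) and 3) of Lemma 4, together with $\|R_\vartheta(0)-R_{\vartheta'}(0)\|\le C|m-m'|$, allow us to apply Lemma 5 with
$$N_{kl}=\frac{C\Delta^{-2}}{(1+|k-l|)^2},\qquad D_{kl}=\frac{C\delta_\Delta}{(1+|k-l|)^2}.$$
For the second bound, point 5) allows
$$D_{kl}=C\big(e^{-\theta_*k\Delta}l^{2H-3}+e^{-\theta_*l\Delta}k^{2H-3}\big).$$
Its $k$-th row sum is at most $Ce^{-\theta_*\Delta}k^{2H-3}$, which is square summable in $k$. For large $\Delta$, the hypotheses of Lemma 5 hold with $N+D$ in place of $N$. ∎

We can now prove the lower bound.

**Theorem 7.** *For all $n\ge1$ and $\Delta\ge\Delta_0$, every $\Delta$-separated rule and every estimator $T$ satisfy*
$$\sup_{\vartheta\in K}P_\vartheta\Big(|T-\vartheta|\ge c\min\Big\{1,\frac{\Delta^{4h-2H}}{\sqrt n}\Big\}\Big)\ge\frac14 .$$

**Proof.** Fix $\vartheta$ in the interior of $K$, and let $0<\varepsilon\le\min(1,\Delta^\alpha/\sqrt n)$. For a small constant $a>0$, Lemma 3 provides $\vartheta'\in K$ with $b_{h-1}'=b_{h-1}+a\varepsilon$ and all other coordinates of $\Psi$ unchanged.

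Then $\sqrt n\,\delta_\Delta\le a$. By Lemma 6, we can fix $a$ and $\Delta_0$ so that $d_{TV}(P_\vartheta,P_{\vartheta'})\le1/2$. Also $|\vartheta-\vartheta'|\ge2c\varepsilon$ for some $c>0$. The events $\{|T-\vartheta|<c\varepsilon\}$ and $\{|T-\vartheta'|<c\varepsilon\}$ are disjoint, so
$$P_\vartheta(|T-\vartheta|\ge c\varepsilon)+P_{\vartheta'}(|T-\vartheta'|\ge c\varepsilon)\ge\tfrac12. \tag{7}$$
Take the largest admissible $\varepsilon$. ∎

For the upper bound we observe $\xi_\Delta,\dots,\xi_{n\Delta}$ and match empirical covariances, as is done at a fixed step in [HH] for a single fractional Ornstein-Uhlenbeck process. Put
$$\widehat R(k)=\frac1n\sum_{i=1}^{n-k}\xi_{(i+k)\Delta}\,\xi_{i\Delta}^\top,\qquad k\ge0,$$
with empty sums equal to zero.

**Lemma 8.** *For $s\ge2$, uniformly in $k\ge0$, $\Delta\ge1$ and $\vartheta\in K$,*
$$\|\widehat R(k)-R_\vartheta(k\Delta)\|_{L^s}\le C_sn^{-1/2}.$$
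*Moreover, up to a uniform $O(1/n)$ error in $L^2$, this difference equals*
$$\frac1n\sum_{i=1}^{n-k}\big(\bar\xi_{(i+k)\Delta}\bar\xi_{i\Delta}^\top-R_\vartheta(k\Delta)\big).$$

**Proof.** By (3), $\|\xi_{i\Delta}-\bar\xi_{i\Delta}\|_{L^4}\le Ce^{-\theta_*i}$, so replacing $\xi$ by $\bar\xi$ costs $O(1/n)$. The remaining bias has norm $\min(k/n,1)\|R_\vartheta(k\Delta)\|\le C/n$. By Wick's formula and Cauchy-Schwarz, each entry of the centered sum has variance at most
$$\frac2n\sum_{j\in\mathbb Z}\|R_\vartheta(j\Delta)\|^2\le\frac Cn.$$
Equivalence of the $L^s$ norms gives the first assertion. ∎

For $\Delta\ge\Delta_0$, let $\widehat\vartheta_n$ be a measurable minimizer over $\vartheta'\in K$ of
$$\sum_{k=0}^h\|\widehat R(k)-R_{\vartheta'}(k\Delta)\|.$$
For $\Delta<\Delta_0$, first keep only every $\lceil\Delta_0/\Delta\rceil$-th observation. If none remains, let $\widehat\vartheta_n$ be a fixed point of $K$.

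**Theorem 9.** *For all $n\ge1$, $\Delta>0$ and $s\ge2$,*
$$\sup_{\vartheta\in K}\|\widehat\vartheta_n-\vartheta\|_{L^s}\le C_s\Big(\frac1{\sqrt{n\Delta}}+\frac{\Delta^{4h-2H}}{\sqrt n}\Big).$$

**Proof.** Let $\Delta\ge\Delta_0$. Point 4) of Lemma 4, the triangle inequality and the minimizing property bound $\delta_\Delta(\widehat\vartheta_n,\vartheta)$ by $C\sum_{k\le h}\|\widehat R(k)-R_\vartheta(k\Delta)\|$. By Lemma 8,
$$\|\delta_\Delta(\widehat\vartheta_n,\vartheta)\|_{L^s}\le C_sn^{-1/2}. \tag{8}$$
Now use (5).

If $\Delta<\Delta_0$, the retained sample has step in $[\Delta_0,2\Delta_0]$ and size at least $\lfloor n\Delta/(2\Delta_0)\rfloor$. The first case applies when $n\Delta\ge2\Delta_0$. Otherwise the bound follows from the boundedness of $K$. ∎

**Theorem 10.** *Let $H\ne1/2$ and $n\Delta_n\to\infty$. Estimators based on $\xi_{\Delta_n},\dots,\xi_{n\Delta_n}$ that are consistent at every $\vartheta\in\Theta$ exist if and only if*
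$$\Delta_n=o\big(n^{1/(8h-4H)}\big). \tag{9}$$
*If (9) fails, no estimators are consistent throughout a nonempty open subset of $\Theta$, under any sequence of $\Delta_n$-separated rules. If $n^{a-1}\le\Delta_n\le n^{1/(8h-4H)-a}$ for some $a>0$, strongly consistent estimators exist.*

**Proof.** Under (9), $\nu_n:=(n\Delta_n)^{-1/2}+\Delta_n^\alpha n^{-1/2}\to0$. Fix $s\geq 2$ and exhaust $\Theta$ by compact sets, so slowly that the constant in Theorem 9 is eventually at most $\nu_n^{-1/2}$. At each $\vartheta$, the $L^s$ error is then eventually at most $\nu_n^{1/2}$. Under the last hypothesis of the theorem, $\nu_n\le2n^{-a/2}$. Taking $s>4/a$ gives almost sure convergence by the Borel-Cantelli lemma.

If (9) fails, then $\Delta_n^\alpha/\sqrt n\ge\varepsilon$ along a subsequence, for some fixed $\varepsilon\in(0,1]$. Along it, $\Delta_n\to\infty$. Choose $K$ inside the given open set. The pair $\vartheta,\vartheta'$ in (7) does not depend on $n$, so consistency fails at one of these two points. ∎

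For (1), the variance $m_1$ is strictly decreasing in each rate. The two points in (7) have the same $m_1$, so they differ in both coordinates. Thus, when (9) fails, neither $\theta$ nor $\rho$ can be estimated consistently on its own.

The Brownian case is different. Lemma 3, Lemma 5 and the second bound of Lemma 6 hold for $H=1/2$ with the same proofs. In that case $Z$ is Markov and $\|R_\vartheta(t)\|\le Ce^{-\theta_*t}$. For two distinct points with $m=m'$, take $D_{kk}=0$ and $D_{kl}=Ce^{-\theta_*\Delta|k-l|}$ for $k\neq l$. This gives $d_{TV}(P_\vartheta,P_{\vartheta'})\le C\sqrt n\,e^{-\theta_*\Delta}$. Consistent estimation is therefore impossible once $\Delta_n/\log n\to\infty$.

## 4 Sparse observation

In this section the gaps between observations tend to infinity.

### 4.1 The times are equidistant

Assume that $\Delta=\Delta_n\to\infty$ and $\varepsilon_n:=\Delta^\alpha/\sqrt n\to0$. By (8), the hardest coordinate to estimate is $b_{h-1}$. We isolate it by weighting the lags. Let
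$$w_k=\sum_{l<h}\omega_lk^{-\alpha_l}\quad(k\ge1),\qquad\omega_{h-1}=1,$$
where the other $\omega_l$ are chosen to make $w$ orthogonal in $\ell^2$ to $(k^{-\alpha_l})_{k\ge1}$ for each $l<h-1$. These sequences are linearly independent, so
$$z:=\sum_kw_k^2=\sum_kw_kk^{-\alpha}>0 .$$
Also $w\in\ell^1$. Define
$$v=\frac1{\mathbf e^\top R_\vartheta(0)^{-1}\mathbf e},\qquad u=vR_\vartheta(0)^{-1}\mathbf e,\qquad \mathbf d=\frac{\partial\Psi^{-1}}{\partial b_{h-1}}(\Psi(\vartheta)),\qquad\sigma^2=\frac{v^2}{\kappa^2z}.$$
Then $u^\top\mathbf e=1$, $u^\top R_\vartheta(0)u=v$ and $\mathbf d\ne0$. With $\widehat u$ and $\widehat{\mathbf d}$ evaluated at $\widehat\vartheta_n$, consider the one-step estimator
$$\widetilde\vartheta_n=\widehat\vartheta_n+\frac{\Delta^\alpha}{\kappa z}\,\widehat{\mathbf d}\,\sum_{k\ge1}w_k\,\widehat u^\top\big(\widehat R(k)-R_{\widehat\vartheta_n}(k\Delta)\big)\widehat u. \tag{10}$$

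**Theorem 11.** *Let $\Delta_n\to\infty$ satisfy (9), and let $\vartheta$ be interior to $K$. For every loss $\ell$ and all estimators $T_n$ based on the equidistant sample,*
$$\lim_{a\to\infty}\liminf_n\sup_{|\vartheta'-\vartheta|\le a\varepsilon_n}E_{\vartheta'}\,\ell\Big(\frac{|T_n-\vartheta'|}{\varepsilon_n}\Big)\ge E\,\ell\big(\sigma|\mathbf d|\,|G|\big). \tag{11}$$
*For every sequence $\vartheta_n\to\vartheta$, under $P_{\vartheta_n}$,*
$$\frac{\sqrt n}{\Delta_n^{4h-2H}}\big(\widetilde\vartheta_n-\vartheta_n\big)\xrightarrow{law}\sigma G\,\mathbf d. \tag{12}$$
*In particular, $\widetilde\vartheta_n$ attains equality in (11).*

**Proof.** We begin with (11). For $s\in\mathbb R$ and large $n$, define $\vartheta_n(s)$ by keeping $m$ fixed and increasing each $b_l$, $l<h$, by
$$s\,n^{-1/2}\Delta^{\alpha_l}\,\omega_l\kappa/\kappa_l .$$
Then $\vartheta_n(s)=\vartheta+s\varepsilon_n\mathbf d+o(\varepsilon_n)$ and $\delta_\Delta(\vartheta_n(s),\vartheta)=O(n^{-1/2})$. Since $\ell$ is bounded, Lemma 6 allows us to replace $\xi$ by $\bar\xi$.

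Let $\mathbf R_s$ be the covariance matrix of the stationary sample at $\vartheta_n(s)$. Let $\mathbf W$ have blocks $n^{-1/2}\kappa w_{|i-j|}\mathbf{ee}^\top$, with $w_0=0$. Points 1) to 3) of Lemma 4 give
$$\|\mathbf R_s-\mathbf R_0-s\mathbf W\|_{HS}=O(\Delta^{-1}),\qquad\|\mathbf R_0-I_n\otimes R_\vartheta(0)\|=O(\Delta^{-2}).$$
Moreover $\|\mathbf W\|=O(n^{-1/2})$ and $\|\mathbf W\|_{HS}=O(1)$. Thus $\mathbf E=\mathbf R_0^{-1/2}\mathbf W\mathbf R_0^{-1/2}$ satisfies $\|\mathbf E\|\to0$ and
$$\frac12\operatorname{tr}\mathbf E^2=\frac{\kappa^2}{v^2}\sum_{k<n}\Big(1-\frac kn\Big)w_k^2+o(1)\longrightarrow\sigma^{-2}.$$

The matrix $\mathbf E_s=\mathbf R_0^{-1/2}\mathbf R_s\mathbf R_0^{-1/2}-I$ equals $s\mathbf E+o(1)$ in Hilbert-Schmidt norm. Let $\mathbf g$ be the sample multiplied by $\mathbf R_0^{-1/2}$, which is standard Gaussian when $s=0$. Expanding in the eigenvalues of $\mathbf E_s$, the log-likelihood ratio is
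$$-\tfrac12\log\det(I+\mathbf E_s)+\tfrac12\mathbf g^\top\mathbf E_s(I+\mathbf E_s)^{-1}\mathbf g=sS_n-\frac{s^2}{2\sigma^2}+o_P(1).$$
Here $S_n=\frac12(\mathbf g^\top\mathbf E\mathbf g-\operatorname{tr}\mathbf E)$ converges in law to $\mathcal N(0,\sigma^{-2})$.

Apply Theorem 1 to $T_n^*=\langle T_n-\vartheta,\mathbf d\rangle/(\varepsilon_n|\mathbf d|^2)$. We have
$$|T_n-\vartheta_n(s)|/\varepsilon_n\ge|\mathbf d|\,|T_n^*-s|-o(1)$$
with a deterministic $o(1)$. Since $\ell$ is uniformly continuous, (11) follows.

For (12), write $b_l$ and $\widehat b_l$ for the coordinates of $\vartheta_n$ and $\widehat\vartheta_n$. By (8), $\widehat b_{h-1}-b_{h-1}=O_P(\varepsilon_n)$, and every other coordinate of $\Psi$ is estimated with error $O_P(\varepsilon_n\Delta^{-2})$. Hence
$$\widehat\vartheta_n-\vartheta_n=\widehat{\mathbf d}\,(\widehat b_{h-1}-b_{h-1})+o_P(\varepsilon_n).$$
Points 2) and 3) of Lemma 4, (8), and the orthogonality of $w$ give
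$$\sum_kw_k\,\widehat u^\top\big(R_{\vartheta_n}(k\Delta)-R_{\widehat\vartheta_n}(k\Delta)\big)\widehat u=\kappa z\Delta^{-\alpha}(b_{h-1}-\widehat b_{h-1})+O_P(n^{-1/2}\Delta^{-1}).$$
The leading terms in these two displays cancel in (10).

By Lemma 8, $\sum_k|w_k|\,\|\widehat R(k)-R_{\vartheta_n}(k\Delta)\|=O_P(n^{-1/2})$. In the remaining term we may therefore replace $\widehat u,\widehat{\mathbf d}$ by $u,\mathbf d$. With $U_i=u^\top\bar\xi_{i\Delta}$, the second part of that lemma gives
$$\frac{\widetilde\vartheta_n-\vartheta_n}{\varepsilon_n}=\frac{\mathbf d}{\kappa z}\cdot\frac1{\sqrt n}\sum_{1\le i<j\le n}w_{j-i}\big(U_iU_j-E[U_iU_j]\big)+o_P(1).$$
The covariance matrix of $(U_i)$ is $vI+o(1)$ in operator norm. The normalized quadratic form thus has eigenvalues $O(n^{-1/2})$ and variance tending to $v^2z$. This proves (12). ∎

For (1) with $X$ observed, we have $b_0=(\theta\rho)^{-2}$, $u=1$ and $w_k=k^{2H-4}$. The number $v$ is the limiting variance $\eta^X$ of [EEV], and
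$$v=H\Gamma(2H)\frac{\rho^{2-2H}-\theta^{2-2H}}{\rho^2-\theta^2},\qquad\sigma^2=\frac{v^2}{[H(2H-1)(2H-2)(2H-3)]^2\,\zeta(8-4H)},$$
$$\mathbf d=\frac{(\theta\rho)^3}{2(\theta\,\partial_\theta v-\rho\,\partial_\rho v)}\,(\partial_\rho v,\,-\partial_\theta v).$$
Here $\zeta$ is the Riemann zeta function. The optimal error is asymptotically tangent to a level curve of $v$.

### 4.2 The times are irregular

We now fix one infinite sequence of times and let the number of available observations increase.

**Theorem 12.** *Let $H\ne1/2$, and let $0<t_1<t_2<\cdots$ be deterministic with $g_k=t_{k+1}-t_k\to\infty$. Let $Q_\vartheta$ be the law of $(\xi_{t_k})_{k\ge1}$.*

1) *Let $\vartheta\ne\vartheta'$. If $m\ne m'$, then $Q_\vartheta$ and $Q_{\vartheta'}$ are singular. If $m=m'$, let $l<h$ be the first index with $b_l\ne b_l'$. The two laws are then equivalent if $\sum_kg_k^{-2\alpha_l}<\infty$, and singular otherwise.*

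2) *Estimators that are consistent at every $\vartheta\in\Theta$ exist if and only if*
$$\sum_kg_k^{4H-8h}=\infty. \tag{13}$$
*In that case they can be chosen strongly consistent.*

**Proof.** By Lemma 15 and Theorem 2, the laws are equivalent if
$$\sum_{j,k}\|R_\vartheta(t_j-t_k)-R_{\vartheta'}(t_j-t_k)\|^2<\infty, \tag{14}$$
and singular otherwise. If $m\ne m'$, the diagonal terms already diverge.

If $m=m'$, the index $l$ exists by Lemma 3. Point 2) of Lemma 4 gives
$$\|R_\vartheta(t)-R_{\vartheta'}(t)\|\sim|\kappa_l(b_l-b_l')|\,t^{-\alpha_l},\qquad t\to\infty.$$
The terms $j=k+1$ show that (14) implies $\sum_kg_k^{-2\alpha_l}<\infty$. Conversely, Jensen's inequality gives
$$(t_{k+i}-t_k)^{-2\alpha_l}\le i^{-2\alpha_l-1}\sum_{j=k}^{k+i-1}g_j^{-2\alpha_l}.$$
Summing over $k,i\ge1$ bounds (14) by $C\zeta(2\alpha_l)\sum_jg_j^{-2\alpha_l}$. This proves 1).

If (13) fails, two points whose $\Psi$-coordinates differ only in $b_{h-1}$ have equivalent laws. An estimator cannot converge in probability to different constants under equivalent laws.

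Suppose (13) holds. Choose disjoint finite sets of indices $I_j$ such that $g_k\ge2^j$ on $I_j$ and $1\le\sum_{k\in I_j}g_k^{-2\alpha}\le2$. Their union $S$ satisfies
$$\sum_{k\in S}g_k^{-2\alpha}=\infty,\qquad\sum_{k\in S}g_k^{-2\alpha-4}<\infty.$$
Put $\phi_k=(\kappa_lg_k^{-\alpha_l})_{l<h}$, $b=(b_l)_{l<h}$ and $y_k=Y^h_{t_k}Y^h_{t_{k+1}}$. By points 1) and 5) of Lemma 4, the biases $Ey_k-\phi_k^\top b$ are square summable over $S$. The covariance operator of the sample is bounded, so the variance formula for quadratic forms gives $\operatorname{Var}(\sum_kx_ky_k)\le C\sum_kx_k^2$ for real weights $x_k$.

Regress $y_k$ on $\phi_k$ by least squares over $k\in S$, $k<n$. Let $\lambda_n$ be the smallest eigenvalue of $\sum_{k\in S,\,k<n}\phi_k\phi_k^\top$. When $\lambda_n>0$, the least squares map has rank $h$ and norm $\lambda_n^{-1/2}$. The mean square error for $b$ is therefore at most $C/\lambda_n$.

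For each unit vector $x\in\mathbb R^h$, its first nonzero coordinate shows that $|x^\top\phi_k|\ge c_xg_k^{-\alpha}$ for large $k$. Hence $\sum_{k\in S,\,k<n}(x^\top\phi_k)^2$ increases to infinity. By Dini's theorem it does so uniformly on the unit sphere, so $\lambda_n\to\infty$.

Similarly, $n^{-1}\sum_{k\le n}(Y^j_{t_k})^2$ estimates $m_j$ with mean square error $O(1/n)$. Update all these estimators only along a deterministic sequence $n_i$ with $\sum_i(n_i^{-1}+\lambda_{n_i}^{-1})<\infty$. This sequence does not depend on $\vartheta$, and the resulting estimator of $\Psi(\vartheta)$ converges almost surely. It eventually lies in the open set $\Psi(\Theta)$, where we apply $\Psi^{-1}$. ∎

For example, $X$ in (1) observed at the times $k^a$, $a>1$, allows consistent estimation exactly when $a\le1+1/(8-4H)$. The critical exponent is included here, whereas it is excluded in (9).

### 4.3 The Hurst index is unknown

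We return to equidistant times. Uniform consistency means convergence in probability, uniformly over the stated parameter set.

**Theorem 13.** *Let $\Delta_n\to\infty$, and let $H$ be unknown in $[H_-,H_+]\subset(0,1)\setminus\{1/2\}$, where $H_-<H_+$. Put $\varepsilon_n=\Delta_n^{4h-2H_-}/\sqrt n$. Estimators of $\vartheta$ that are uniformly consistent over $[H_-,H_+]\times K$ exist if and only if*
$$\varepsilon_n\log\Delta_n\to0\quad\text{when }h=1,\qquad\qquad\varepsilon_n\to0\quad\text{when }h\ge2.$$

**Proof.** We first prove sufficiency; all bounds are uniform in $(H,\vartheta)$. Put
$$\beta_l=\kappa_lb_l\Delta^{-\alpha_l},\qquad y_l=\beta_l/\beta_0,\qquad\nu_n=\Delta^{2-2h}(\varepsilon_n+\Delta^{-2}).$$
Since $b_0=\prod_j\theta_j^{-2}$, we have $|\beta_0|\asymp\Delta^{-\alpha_0}$ and $y_l=O(\Delta^{-2l})$. In both cases, the hypothesis implies
$$\nu_n\Delta^{2h-2}\to0,\qquad\nu_n\log\Delta\to0. \tag{15}$$

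Let $\widehat r_k=\mathbf e^\top\widehat R(k)\mathbf e$. By Lemma 8 and point 1) of Lemma 4, $\widehat r_1/\beta_0\to1$ in probability. For $2\le k\le h+1$, they also give
$$\frac{\widehat r_k}{\widehat r_1}=F_k(\alpha_0,y_1,\dots,y_{h-1})+O_P(\nu_n),\qquad F_k(a,y)=k^{-a}\,\frac{1+\sum_{l=1}^{h-1}y_lk^{-2l}}{1+\sum_{l=1}^{h-1}y_l}.$$

At $(a,0)$, the Jacobian of $F$ has columns $-k^{-a}\log k$ and $k^{-a}(k^{-2l}-1)$. A linear relation between them would give a function $f(x)=\mu_0\log x+\sum_{l=1}^{h-1}\mu_l(x^l-1)$ vanishing at $x=k^{-2}$ for $1\le k\le h+1$. By Rolle's theorem, the polynomial $xf'(x)$, of degree at most $h-1$, would have $h$ zeros. So the relation is trivial.

The map $F$ is also injective on $\{y=0\}$. It is therefore a diffeomorphism on a neighborhood of the compact segment of possible points $(\alpha_0,0)$. Inverting it, which is possible with probability tending to one, estimates $H$ and the $y_l$ with error $O_P(\nu_n)$.

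By (15), substitution in
$$b_0=\beta_0\Delta^{\alpha_0}/\kappa_0,\qquad b_l=b_0\,y_l\Delta^{2l}\kappa_0/\kappa_l,$$
with $\widehat r_1$ in place of $\beta_0$, gives consistent estimators of all $b_l$, $l<h$. The diagonal of $\widehat R(0)$ estimates $m$. The map $(H,\vartheta)\mapsto(H,\Psi)$ is continuous and injective on the compact parameter set. Choosing a parameter whose image is nearest to these estimates proves sufficiency.

For $h\ge2$, necessity follows from Theorem 7 at $H=H_-$. Let $h=1$, and suppose that $\varepsilon_n\log\Delta\ge c_1>0$ along a subsequence. Fix $H=H_-$, an interior point $\vartheta$ of $K$, and a small $s>0$. Define $(H',\vartheta')$ by
$$H'=H+\frac s{\log\Delta},\qquad m'=m,\qquad\kappa_0(H')\,b_0'=e^{-2s}\kappa_0(H)\,b_0,$$
where $m'$ is computed with $H'$. The map $(H,\vartheta)\mapsto(H,\Psi)$ is smooth, and its Jacobian is invertible by Lemma 3. Hence $\vartheta'\in K$ exists for large $n$, and it converges to a point different from $\vartheta$.

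The leading covariance term at $(H',\vartheta')$ is the one at $(H,\vartheta)$ multiplied by $(t/\Delta)^{2s/\log\Delta}$. For $x\ge1$ and large $n$,
$$x^{2H-4}\big(x^{2s/\log\Delta}-1\big)\le\frac{2s}{\log\Delta}\,x^{2H_+-4}\log x\le\frac{Cs}{\log\Delta}\,x^{-2}.$$
By point 1) of Lemma 4, the stationary covariances at any lag $t\ge\Delta$ therefore differ by at most
$$C\Delta^{2H-4}\Big(\frac s{\log\Delta}+\frac1\Delta\Big)\Big(\frac\Delta t\Big)^2 .$$
They agree at lag zero. Lemma 5 and the second bound of Lemma 6 show that, along the subsequence, the total variation distance between the two samples is at most $Cs/c_1+o(1)$. For small $s$ this is below $1/2$, and the argument leading to (7) rules out uniform consistency. ∎

## 5 Appendix

The first lemma extends the covariance expansion of Cheridito, Kawaguchi and Maejima [CKM] for one fractional Ornstein-Uhlenbeck process. We need it for derivatives, and with a remainder that is Lipschitz in the parameter.

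**Lemma 14.** *Let $H\in(0,1)$ and $\varphi(t)=|t|^{2H}/2$. For integers $0\le j\le2p-2$ and $L\ge0$, and for $t\ge1$,*
$$r^{(j)}(t)=\sum_{l<L}(-1)^lb_l\,\varphi^{(j+2l+2)}(t)+t^{2H-2-j-2L}E_\vartheta(t),$$
*where $|E_\vartheta(t)|\le C$ and $|E_\vartheta(t)-E_{\vartheta'}(t)|\le C|\vartheta-\vartheta'|$ on $K$. The constants are locally uniform in $H$.*

**Proof.** We have $\varphi(t)=c_H\int(1-\cos\lambda t)|\lambda|^{-1-2H}d\lambda$. Thus $\varphi''$ is the Fourier transform of $c_H|\lambda|^{1-2H}$ in the sense of tempered distributions. Write
$$\frac1{P(x)}=\sum_{l<L}b_lx^l+x^LJ_\vartheta(x).$$
In (4), the polynomial part gives the stated sum. The remainder is the Fourier transform of
$$f(\lambda)=c_H(\mathrm i\lambda)^j\lambda^{2L}|\lambda|^{1-2H}J_\vartheta(\lambda^2).$$
The rational function $J_\vartheta$ has no pole on $[0,\infty)$ and is bounded at infinity. Consequently, for $\lambda\ne0$,
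$$|f^{(k)}(\lambda)|\le C_k|\lambda|^{\nu-k},\qquad\nu=j+2L+1-2H>-1 .$$

Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. For fixed $t$, the function $f(\lambda)\chi(t\lambda)$ has $L^1$ norm at most $Ct^{-1-\nu}$. For an integer $k>\nu+1$, the $k$-th derivative of $f(\lambda)(1-\chi(t\lambda))$ has $L^1$ norm at most $Ct^{k-1-\nu}$. The Fourier transform of $f$ is therefore continuous away from $0$, and its modulus at $t$ is at most $Ct^{-1-\nu}$.

The parameter derivatives of $J_\vartheta$ are rational functions of the same type. So the same bounds hold for $J_\vartheta-J_{\vartheta'}$, with an extra factor $|\vartheta-\vartheta'|$. ∎

**Lemma 15.** *Let $0<t_1<t_2<\cdots$ satisfy $\inf_k(t_{k+1}-t_k)>0$. The covariance matrix of $(\xi_{t_k})$ is bounded and boundedly invertible on $\ell^2$. It differs from that of $(\bar\xi_{t_k})$ by a Hilbert-Schmidt operator.*

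**Proof.** The stationary matrix has bounded absolute row sums by point 1) of Lemma 4, so it is bounded. Point 5) shows that the difference is Hilbert-Schmidt. It remains to bound the covariance from below.

Let $x=(x_k^j)_{k\ge1,\,h\le j<p}$ be finitely supported. Solving the linear system and integrating by parts, we can write
$$\sum_{k,j}x_k^jY^j_{t_k}=\int B^H_t\,\mu(dt)$$
for a finite signed measure $\mu$ with compact support in $[0,\infty)$. The same formula holds when the system is driven by a smooth function vanishing at $0$.

Put $\widetilde\mu(\lambda)=\int(e^{\mathrm i\lambda t}-1)\mu(dt)$. The variance of the above sum is
$$\mathcal V=c_H\int|\widetilde\mu(\lambda)|^2|\lambda|^{-1-2H}d\lambda .$$
For $f\in C_c^\infty(0,\infty)$, Fourier inversion gives $\int f\,d\mu=(2\pi)^{-1}\int\widehat f\,\widetilde\mu\,d\lambda$. By Cauchy-Schwarz,
$$\Big(\int f\,d\mu\Big)^2\le C\mathcal V\int|\widehat f(\lambda)|^2|\lambda|^{1+2H}d\lambda\le C\mathcal V\big(\|f\|_2^2+\|f''\|_2^2\big). \tag{A-1}$$

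Choose a smooth $\chi$ equal to $1$ near $0$, with support so small that the functions $\chi(\cdot-t_k)$ have disjoint supports in $(0,\infty)$. Set
$$\psi(t)=\sum_{k,j}x_k^j\,\frac{(t-t_k)^{j+1}}{(j+1)!}\,\chi(t-t_k),\qquad f=\mathsf a(d/dt)\,\psi .$$
The system driven by $f$ has solution $Y^j=\psi^{(j+1)}$, so $\int f\,d\mu=|x|^2$. The supports are disjoint, so $\|f\|_2^2+\|f''\|_2^2\le C|x|^2$. Now (A-1) gives $\mathcal V\ge c|x|^2$. ∎
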